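# Lower bounds for the $\mathcal{VU}$-algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal alternates $\mathcal U$-Newton steps with calls to a bundle subroutine that keeps only active cuts. Its authors left open whether a nonterminating call, whose net move lies in $\mathcal V$, converges rapidly. We construct a convex function on $\mathcal V=\mathbb R^n$ and such a call that needs $(\ln\frac1\varepsilon)^{n-o(1)}$ evaluations to reach accuracy $\varepsilon$. The exponent $n$ is optimal for nonterminating calls whose proximal subgradient is interior to the subdifferential at a sharp minimizer. We then give a run of the complete algorithm, with polynomially small tolerances, that satisfies every hypothesis of its superlinear convergence theorem. This run converges cubically in outer iterations and sublinearly in evaluations. Finally, when the bundle is restarted at each call, the outer iterates can converge only linearly on a $C^\infty$ strongly convex function, even with exact Hessians.

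**Keywords** Convex minimization, bundle methods, $\mathcal{VU}$-decomposition, null steps, lower bounds.

## 1 Introduction and motivation

We study the $\mathcal{VU}$-algorithm of [MS05] for the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is finite and convex and each evaluation supplies a value and one subgradient. Theorem 15 of [MS05] gives superlinear convergence of the outer iterates. It does not count the evaluations made inside the bundle subroutine, and it assumes that the subroutine estimates the $\mathcal U$-space correctly. The first limitation is discussed in [LW19] and [DJ22].

A related question appears after Theorem 8 of [MS05]. If a call to the subroutine never terminates, then it converges to a minimizer and its net move lies in $\mathcal V$. The authors expect cutting planes to be very efficient there, and describe the matter as open except in one variable, for which they cite [LM82] and [Mif91].

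We answer this question in the negative and show that neither limitation of Theorem 15 can be removed in general.

- For each $n$ there is a function with a sharp minimizer, and a nonterminating call, whose error after $j$ evaluations is at least $\exp(-Cj^{1/n}\ln j)$ (Theorem 6). For $n\ge2$ this is slower than every linear rate.
- Every nonterminating call at a sharp minimizer has error $O(\exp(-cj^{1/n}))$ if its proximal subgradient is interior to the subdifferential. Without interiority the bound holds with $n+1$ in place of $n$ (Theorem 11).
- The lower bound also holds for a run of the complete algorithm, with $\dim\mathcal U=1$ and $\dim\mathcal V=n+1$, that meets all hypotheses of Theorem 15. Its tolerances are comparable to a fixed power of the estimated $\mathcal U$-gradient norm (Theorem 8).
- For every tolerance sequence there is a smooth strongly convex function on $\mathbb R^3$, and a run with restarted bundles and exact Hessians, whose outer iterates converge only linearly (Theorem 12).

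For general convex functions, the usual bounds on null steps are polynomial in $1/\varepsilon$; see [Kiw00], [DG23] and [LiZ26]. An early arithmetic rate for methods that drop inactive cuts is in [Top70]. Linear rates are known for polyhedral functions with active cuts only [ZGU18], and for piecewise smooth functions with quadratic growth when enough cuts are kept [LZ26]. The lower bounds of [ZSV10] use a dimension that grows with $1/\varepsilon$, so they do not determine the asymptotic rate on a fixed function.

Sharp minimizers are normally the favorable case. When the optimal value is known, they give linear convergence of the subgradient method [Pol69] and superlinear convergence of the method in [CD22]. Higher-order methods that are superlinear in evaluations on certain finite max-functions appear in [LW19] and [GU26]. Our bounds therefore concern the bundle mechanism itself.

Our main construction borrows from [KM72] the idea that a step in one coordinate can undo the work done in later ones. Related finite constructions are in [AZ99] and [DHR20]. Here the effect must recur at all scales of one function and survive changes of the prox-center. We obtain it from a counting lemma that does not require computing the iterates.

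Section 2 recalls the algorithm. Section 3 contains the construction and the counting lemma, which Section 4 turns into lower bounds. Section 5 proves the upper bound, and Section 6 gives the smooth example.

We write $e_i$ for the coordinate vectors and $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the iteration counters and of $\varepsilon$. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

## 2 The $\mathcal{VU}$-algorithm

The material in this section is from [MS05].

### 2.1 Primal-dual tracks

Let $\mathcal V(x)$ be the subspace parallel to the affine hull of $\partial f(x)$. For a minimizer $\bar x$, put $\mathcal V=\mathcal V(\bar x)$ and $\mathcal U=\mathcal V^\perp$. A *primal track* is a map $\chi(u)=\bar x+u+v(u)$, defined for small $u\in\mathcal U$, such that:

(i) $v$ is $C^2$, and $v(u)$ minimizes $f(\bar x+u+v)-g^\top v$ over $v\in\mathcal V$ for every $g\in\operatorname{ri}\partial f(\bar x)$;

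(ii) the tangent space of the track at $\chi(u)$ is $\mathcal V(\chi(u))^\perp$;

(iii) $L_{\mathcal U}(u):=\min_{v\in\mathcal V}f(\bar x+u+v)$ is $C^2$.

The *dual track* $\gamma(u)$ is the shortest vector in $\partial f(\chi(u))$. The minimizer is *strong* if $0\in\operatorname{ri}\partial f(\bar x)$ and $\nabla^2L_{\mathcal U}(0)$ is positive definite. When $\mathcal U=\{0\}$ this means $0\in\operatorname{int}\partial f(\bar x)$, and we call $\bar x$ *sharp*.

### 2.2 The bundle subroutine

A *cut* is a linearization of $f$. A *call* receives a center $x$, parameters $\mu>0$ and $\sigma\in(0,1/2]$, and a finite set $\mathcal B$ of cuts that includes one taken at $x$. With $\varphi=\max_{\ell\in\mathcal B}\ell$, each iteration computes
$$\hat p=\operatorname{argmin}_p\Big\{\varphi(p)+\frac\mu2|p-x|^2\Big\},\qquad \hat r=\varphi(\hat p),\qquad \hat\varepsilon=f(\hat p)-\hat r.$$
The set $\hat{\mathcal B}$ consists of the cuts active at $\hat p$ and a new cut taken there. Let $\hat s$ be the shortest convex combination of their slopes. The call terminates if
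$$\hat\varepsilon\le\frac\sigma\mu|\hat s|^2. \tag{1}$$
Otherwise it continues with $\mathcal B=\hat{\mathcal B}$.

On termination, the call estimates $\mathcal V$ by the span of the differences of those slopes $g$ in $\hat{\mathcal B}$ for which $g^\top\hat s=|\hat s|^2$. It returns $\hat p$, $\hat s$ and an orthonormal basis matrix $\hat U$ for the orthogonal complement of this span.

Let $p_\mu(x)$ be the proximal point of $x$. We use two facts from [MS05, Lemma 5, Theorem 8 and its proof].

- The vector $\hat s$ is an $\hat\varepsilon$-subgradient at $\hat p$, and $\mu|\hat p-p_\mu(x)|^2\le\hat\varepsilon$.
- In a nonterminating call, $\hat\varepsilon\to0$, $\hat s\to0$, and $p_\mu(x)$ minimizes $f$.

### 2.3 The outer iteration

The algorithm starts from $p_0$, $s_0\in\partial f(p_0)$ and a matrix $U_0$ with orthonormal columns. Given a positive definite $H_k$, it calls the subroutine with parameters $\mu_{k+1}\ge\underline\mu>0$ and $\sigma_{k+1}$ at the center
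$$x_{k+1}=p_k-U_kH_k^{-1}U_k^\top s_k.$$
The output becomes $(p_{k+1},s_{k+1},U_{k+1})$ if
$$f(\hat p)\le f(p_k)-\frac{\beta}{2\mu_{k+1}}|\hat s|^2, \tag{2}$$
where $\beta\in(0,1)$ is fixed. Otherwise a line search and another call follow. This never happens in our examples.

Theorem 15 of [MS05] states that $p_k\to\bar x$ Q-superlinearly if
$$\sigma_{k+1}\le\min\{1/(k+2),\ |s_k|^2/|s_0|^2\} \tag{3}$$
and the following assumptions hold. Here $u_k$ is defined by $\chi(u_k)=p_{\mu_k}(x_k)$.

**(S)(a)** A primal-dual track leads to a strong minimizer $\bar x$.

**(S)(b)** The sequences $\{\mu_k\}$ and $\{H_k^{-1}\}$ are bounded, and $\sigma_k\to0$.

**(S)(c)** $s_k-\gamma(u_k)=o(|s_k|)+o(|u_k|)$, and likewise for rejected outputs.

**(S)(d)** Eventually $U_k$ has $\dim\mathcal U$ columns, and $U_kQ_k^\top$ tends to a fixed orthonormal basis matrix of $\mathcal U$ for some orthogonal matrices $Q_k$.

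**(S)(e)** In that basis, $[Q_kH_kQ_k^\top-\nabla^2L_{\mathcal U}(0)]u_k=o(|s_k|)+o(|u_k|)$.

## 3 A family of cutting planes

### 3.1 The pieces

Fix $n\ge1$ and set
$$\theta=\frac1{8n},\qquad a_m=1+\frac1m,\qquad b_m=(m!)^{-3},\qquad \delta_m=b_m^\theta.$$
Choose $m_0\ge100$ such that $\delta_m\le1/(100m^2)$ for all $m\ge m_0$. The *piece* with *axis* $i\in\{1,\dots,n\}$, *sign* $\kappa=\pm1$ and *level* $m\ge m_0$ is
$$h_{i,\kappa,m}(z)=\kappa a_mz_i-(-1)^m\delta_mz_{i+1}-b_m,\qquad z\in\mathbb R^n.$$
Here $z_{n+1}:=0$, and on axis 1 only $\kappa=+1$ is allowed. A piece is *tight* at $z$ if it vanishes there. Define
$$\psi(z)=\max\Big\{0,\ \sup_{i,\kappa,m}h_{i,\kappa,m}(z)\Big\},\qquad N(z)=\max\{0,z_1,|z_2|,\dots,|z_n|\}.$$

Cutting planes will raise the level on an axis by one at a time. Each such step reverses the sign needed on the next axis, where the work must then be repeated.

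**Lemma 1** *The following hold for every $z$.*

*(i) $N(z)\le\psi(z)\le2N(z)$, and some piece attains $\psi(z)$ if $N(z)>0$. A tight piece of level $m$ satisfies $b_m\le2N(z)$. Also, $\partial\psi(0)=\operatorname{conv}\{0,e_1,\pm e_2,\dots,\pm e_n\}$.*

*(ii) Suppose $h_{i,\kappa,m}$ attains $\psi(z)>0$. Then $\kappa z_i\ge0.9N(z)$, and $N(z)\le2m^5b_m$ if $m>m_0$. Every tight piece has level at least $m-1$. The only piece on axis $i$ that can be tight is $h_{i,\kappa,m-1}$.*

*(iii) If two distinct pieces on one axis, both of level at most $M$, are tight, then $N(z)\ge b_M^{1-\theta}/4$.*

**Proof.** Write $N=N(z)$. Every piece of level $m$ satisfies
$$h(z)\le(a_m+\delta_m)N-b_m\le1.02N-b_m. \tag{4}$$
If $N>0$, choose an axis and sign with $\kappa z_i=N$. Then $h_{i,\kappa,m}(z)>N$ for large $m$, while the middle expression in (4) tends to $N$. So the supremum exceeds $N$ and is attained. Inequality (4) gives the other bounds in (i). It also gives $\psi(tz)/t\to N(z)$ as $t\downarrow0$, which identifies $\partial\psi(0)$.

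In (ii), the inequality $h_{i,\kappa,m}(z)\ge N$ yields $\kappa z_i\ge0.9N$ and $b_m\le0.02N$. If $m>m_0$, comparison with $h_{i,\kappa,m-1}(z)$ gives
$$b_{m-1}\ge\Big(\frac{0.9}{m^2}-\delta_m-\delta_{m-1}\Big)N\ge\frac N{2m^2}.$$
Hence $N\le2m^5b_m$. A tight piece of level $m'$ then has $b_{m'}\le4m^2b_{m-1}<b_{m-2}$, so $m'\ge m-1$. This last conclusion is trivial if $m=m_0$.

On axis $i$, the pieces of sign $-\kappa$ are negative at $z$. A tight piece of sign $\kappa$ has $b_{m'}\ge0.8N>b_m$, so $m'<m$. This proves (ii).

For (iii), let the levels be $m\le m'$ and divide each tightness equation by its coefficient $a_m$ or $a_{m'}$. Add the equations if the signs differ. Otherwise $m<m'$, and we subtract them. In both cases $z_i$ is eliminated and $2\delta_mN\ge b_m/2$. □

### 3.2 The counting lemma

**Definition 2** Let $T$ be a finite set of pieces tight at $z$. We call $T$ *$c$-balanced at $z$* if either $N(z)>1/2$, or some nonnegative combination $\omega$ of the gradients of its members satisfies
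$$\omega_1\ge1/2,\qquad |\omega_i|\le cN(z)^{1/4}\quad(i\ge2).$$

In the second case $T$ contains a piece on axis 1. Thus $N(z)>0$ in both cases, by Lemma 1(i).

**Lemma 3** *Given $c$, let $M$ be large enough. Suppose $T$ is $c$-balanced at $z$, its levels are at most $M$, and $N(z)<b_M^{1-\theta}/4$. Then $T$ has exactly one piece $h_{i,\kappa_i,m_i}$ on each axis, and*
$$\kappa_{i+1}=(-1)^{m_i}\qquad(i<n). \tag{5}$$
*Their gradients form a basis of $\mathbb R^n$, of which $e_1$ is a positive combination.*

**Proof.** By Lemma 1(iii), each axis carries at most one piece. Let $\nu_i$ be its coefficient in $\omega$, with $\nu_i=0$ if there is none. We show by induction that $\nu_i\ge\frac14(\delta_M/4)^{i-1}$. For $i=1$ this follows from $\omega_1\ge1/2$.

If the bound holds for $i<n$, then
$$\delta_{m_i}\nu_i\ge4^{-n}b_M^{1/8}\ge2cb_M^{1/5}\ge2|\omega_{i+1}|$$
for large $M$. Axis $i+1$ must therefore carry a piece, and
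$$\kappa_{i+1}a_{m_{i+1}}\nu_{i+1}=(-1)^{m_i}\delta_{m_i}\nu_i+\omega_{i+1}.$$
This gives (5) and the next bound. The gradients form a triangular matrix with nonzero diagonal, and the same recursion with $\omega=e_1$ has a positive solution. □

**Lemma 4** *For $j\ge0$, let $T_j$ be $c$-balanced at $z^j$, and let $h^j$ be a piece attaining $\psi(z^j)$. If $T_{j+1}\subset T_j\cup\{h^j\}$ for all $j$, then for some $C$*
$$N(z^j)\ge\exp(-Cj^{1/n}\ln j)\qquad(j\ge2). \tag{6}$$

**Proof.** Let $M$ be large and put $A=\lceil(1-\theta/2)M\rceil$. Then $A$ exceeds $m_0$ and all levels in $T_0$. Since $\ln b_m\sim-3m\ln m$, we also have $2A^5b_A<b_M^{1-\theta}/4$.

Suppose some $h^j$ has level at least $M$, and let $J$ be the first such index. For $j\le J$, all levels in $T_j$ are below $M$. The numbers $m^5b_m$ decrease for $m\ge m_0$. Hence, by Lemma 1(ii), Lemma 3 applies to $T_j$ whenever $j\le J$ and $h^j$ has level at least $A$. If $h^j=h_{i,\kappa,m}$ at such an index, the piece of $T_j$ on axis $i$ is $h_{i,\kappa,m-1}$.

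Call $j_0<\dots<j_d\le J$ an *$(i,\kappa)$-ladder of height $d$* if $h^{j_l}=h_{i,\kappa,A+l}$ for each $l$.

*Claim 1. If $h_{i,\kappa,m}\in T_j$ with $m\ge A$ and $j\le J$, there is an $(i,\kappa)$-ladder of height $m-A$, ending before $j$, such that every $T_t$ with $j_0<t\le j$ contains a piece of axis $i$ and sign $\kappa$.*

Let $t<j$ be the last index with $h_{i,\kappa,m}\notin T_t$. Then $h^t=h_{i,\kappa,m}$, so $h_{i,\kappa,m-1}\in T_t$. Repeating this argument down to level $A$ proves the claim.

*Claim 2. A ladder of height $d$ on axis $i$ satisfies $j_d-j_0\ge\binom d{n-i+1}$.*

This is clear for $i=n$. We use downward induction on $i$. Let $i<n$ and $1\le l\le d$. By (5), the piece of $T_{j_l}$ on axis $i+1$ has sign $\kappa'=(-1)^{A+l-1}$. By Lemma 1(ii), its level is at least $A+l-1$. Claim 1 gives an $(i+1,\kappa')$-ladder of height at least $l-1$ that ends before $j_l$.

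The only piece of $T_{j_{l-1}}$ on axis $i+1$ has sign $-\kappa'$, again by (5). So this ladder cannot start before $j_{l-1}$, and
$$j_l-j_{l-1}\ge\binom{l-1}{n-i}.$$
Summing over $l$ proves the claim.

The set $T_J$ contains a piece on axis 1 of level at least $M-1$. The two claims give
$$J\ge\binom{M-1-A}{n}\gtrsim M^n.$$
Consequently all levels in $T_j$ are $O(j^{1/n})$. Finally, either $N(z^j)>1/2$, or $N(z^j)\ge b_m/2$ for a level $m$ occurring in $T_j$. This proves (6). □

## 4 Lower bounds on the number of evaluations

Put $\Gamma=12n$. Both objective functions in this section are suprema of smooth convex functions. As in [MS05, Section 6], an evaluation returns the gradient of one that attains the supremum. The zero function in the definition of $\psi$ gives the *base cut*.

Call a set of pieces *one-sided* if no axis carries both signs. By Lemma 1(ii), this property is preserved when we keep only tight pieces and add one attaining $\psi$. The next lemma will let us treat the subproblems as projections.

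**Lemma 5** *Let $\mathcal C$ be finite and one-sided. If $\omega=\sum_{h\in\mathcal C}\nu_h\nabla h$ with $\nu\ge0$, then $\sum\nu_h\le2\sqrt n|\omega|$. In particular, the multipliers for the projection of $w$ onto $\{z:h(z)\le0,\ h\in\mathcal C\}$ sum to at most $2\sqrt n|w|$.*

**Proof.** Let $\Sigma_i$ be the total coefficient on axis $i$, with $\Sigma_0=0$. Then $\Sigma_i\le|\omega_i|+\Sigma_{i-1}/2$, and summation gives the first assertion. The origin is feasible, so the projection $z$ satisfies $|w-z|\le|w|$. □

### 4.1 A nonterminating call

Let
$$f(z)=-2z_1+\Gamma\psi(z). \tag{7}$$
Since $\psi\ge N$, we have $f(z)\ge2\|z\|_\infty$. Thus $0$ is a sharp minimizer, with $f(0)=0$ and $\mathcal V=\mathbb R^n$.

**Theorem 6** *Call the subroutine on (7) with $x=-e_1$, $\mu=1$, any $\sigma\in(0,1/2]$, and the cut at $x$ as initial bundle. Then $\mu x\in\operatorname{int}\partial f(0)$, the call does not terminate, and its trial points $z^j$ satisfy*
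$$f(z^j)\ge\|z^j\|_\infty\ge\exp(-Cj^{1/n}\ln j)\qquad(j\ge2).$$
*In particular, reaching a small accuracy $\varepsilon$ takes at least $c\,(\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon)^n$ evaluations, for some $c>0$.*

**Proof.** Interiority follows from Lemma 1(i). The cut at $x$ is the base cut $-2z_1$.

Suppose the bundle consists of the base cut and the cuts $-2z_1+\Gamma h$, for $h$ in a one-sided set $\mathcal C$. Let $z$ be the projection of $x+2e_1=e_1$ onto $\{h\le0,\ h\in\mathcal C\}$, and write
$$e_1-z=\sum\nu_h\nabla h.$$
By Lemma 5, $\sum\nu_h\le2\sqrt n$. The weights $\nu_h/\Gamma$, with the remaining weight on the base cut, verify the optimality conditions for $\hat p=z$. So the base cut stays active, and the other active cuts are the tight pieces. By induction, every bundle has the assumed form.

The origin is interior to the polyhedron, so $z\ne0$. The projection inequality gives $|z|^2\le z_1$. Using the weights $2\nu_h/\Gamma$ instead shows that $-2z$ is a convex combination of active slopes. Therefore
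$$\sigma|\hat s|^2\le2|z|^2\le2N(z)<\Gamma\psi(z)=\hat\varepsilon,$$
and (1) fails. The vector $\omega=e_1-z$ shows that the tight pieces in the bundle are 1-balanced. Lemma 4 completes the proof. □

This is the first call made by the $\mathcal{VU}$-algorithm when $p_0=-3e_1$ and $U_0=H_0=I$. Ordinary serious steps do not remove the difficulty.

**Proposition 7** *Apply the proximal bundle method to (7), starting from $x=-e_1$ and its cut, with arbitrary prox-parameters $\mu_j\in(0,1]$. Replace $\mathcal B$ by $\hat{\mathcal B}$ after every step, and move the center to $\hat p$ exactly when $f(\hat p)\le f(x)-\beta(f(x)-\hat r)$. Then the trial points satisfy (6).*

**Proof.** All centers satisfy $2\|x\|_\infty\le f(x)\le2$. The projection argument applies with $w=x+2e_1/\mu_j$ and weights $\mu_j\nu_h/\Gamma$, because $2\sqrt n\,\mu_j|w|\le6n<\Gamma$.

Let $N(z^j)\le1/2$ and $\omega=w-z^j$. Then $\omega_1\ge1/2$, and $\omega_i=x_i-z^j_i$ for $i\ge2$. By Lemma 4, it suffices to show that $|x|\lesssim N(z^j)^{1/2}$.

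Some piece in the bundle on axis 1, of level $m$, is tight, so $b_m\le2N(z^j)$. If $m=m_0$, boundedness of $x$ suffices. Otherwise the piece was generated at an earlier point $z^l$ with
$$\|z^l\|_\infty=N(z^l)\le2m^5b_m\lesssim b_m^{1/2}.$$
After step $l$, the value at the center equals $f(z^l)$ if that step was serious. If it was null, the value is below $(f(z^l)+2\beta z^l_1)/(1-\beta)$. Center values do not increase, so $|x|\lesssim f(x)\lesssim b_m^{1/2}$. □

### 4.2 The complete algorithm

We now add two scalar variables and consider
$$F(u,t,z)=-2t-2z_1+\Gamma\max\{t+u^2/2,\ \psi(z)\}. \tag{8}$$
Each call starts from the last set $\hat{\mathcal B}$ of the previous call, together with the cut at the new center. This is the initialization used in [MS05, Section 6].

**Theorem 8** *The function (8) has minimizer $0$, with $F(0)=0$, $\dim\mathcal U=1$ and $\dim\mathcal V=n+1$. There is a run of the $\mathcal{VU}$-algorithm with $\mu_k=1$, $H_k=\nabla^2L_{\mathcal U}(0)$ and $\sigma_{k+1}\asymp|s_k|^{48n}$ such that:*

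*(i) every call terminates and every output passes (2);*

*(ii) assumptions (S)(a)–(e) and (3) hold, and $|p_{k+1}|\asymp|p_k|^3$;*

*(iii) for $j\ge2$, the $j$th value of $F$ computed is at least $\exp(-Cj^{1/n}\ln j)$.*

**Proof.** *The tracks.* The base cut has slope $g_0=(0,-2,-2e_1)$. The elements of $\partial F(0)$ are
$$g=g_0+\Gamma(0,\alpha,(1-\alpha)g'),\qquad \alpha\in[0,1],\quad g'\in\partial\psi(0).$$
By Lemma 1(i), $\mathcal V$ is the $(t,z)$-space and $0\in\operatorname{ri}\partial F(0)$. For each such $g$,
$$F(u,t,z)-g^\top(0,t,z)\ge\Gamma\alpha u^2/2,$$
with equality at $\chi(u)=(u,-u^2/2,0)$. The space $\mathcal V(\chi(u))$ is spanned by $(u,1,0)$ and the $z$-space. Hence (S)(a) holds, with
$$L_{\mathcal U}(u)=u^2,\qquad \gamma(u)=\frac{2u}{1+u^2}(1,-u,0).$$
In particular $H_k=2$.

*The run.* Take $p_0=(\xi_1,-1,0)$ and $U_0=(1,0,0)^\top$. Then $s_0=g_0$ and $x_1=p_0$. In the induction below, implied constants depend only on $n$, and $\xi_1>0$ is small enough in terms of $n$. Write $x_k=(\xi_k,\tau_k,\zeta_k)$ and set
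$$\sigma_k=\xi_k^{16n},\qquad \eta_k=\sigma_k\xi_k^2.$$
We show that call $k$ starts with
$$0<\xi_k\le\xi_1,\qquad |\tau_k|\le1,\qquad \|\zeta_k\|_\infty\le\eta_k^{0.3}, \tag{9}$$
and with a bundle containing the base cut, whose pieces are one-sided and have $b_m\ge\eta_k$. This is true for $k=1$. Fix $k$ and drop its subscript.

*Step 1: the subproblems.* The remaining cuts come from *tangents* $t+yu-y^2/2$ to $t+u^2/2$. Project $(\xi,\tau+2)$ onto the set where all stored tangents are nonpositive. Project $\zeta+2e_1$ onto the set where all stored pieces are nonpositive. The multipliers sum to at most $4$ and $6\sqrt n$, respectively, and $4+6\sqrt n<\Gamma$.

As in Theorem 6, the two projections form $\hat p=(u,t,z)$, and the base cut stays active. Moreover,
$$\hat\varepsilon=\Gamma\max\{d,\psi(z)\},\qquad d:=t+u^2/2.$$

The computation of $\hat s$ also separates. It minimizes the norm of $g_0$ plus a nonnegative combination of the gradients of the tangents and pieces in $\hat{\mathcal B}$, with total coefficient at most $\Gamma$. Without this last restriction, the total at a solution is at most $2+4\sqrt n<\Gamma$. So the restriction is slack, and the base cut has positive weight in $\hat s$.

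*Step 2: the exit test.* Since $|\hat s|^2\le|g_0|^2=8$, test (1) requires $\hat\varepsilon\le8\sigma$. Consider any iteration satisfying this inequality. Then $d\le\sigma$ and $N(z)\le\sigma$. Some stored tangent is tight, since otherwise $t=\tau+2\ge1$. Similarly, some stored piece on axis 1 is tight.

A tight tangent has $(u-y)^2=2d$, and a new one has $y=u$. So all tangents in $\hat{\mathcal B}$ satisfy $|y-u|\lesssim\xi^8$. Optimality gives $\xi-u=\nu\bar y$, where $0\le\nu\le4$ and $\bar y$ is a convex combination of these $y$. Thus $\xi/6\le u\le2\xi$, and all these $y$ are positive.

It follows that the $(u,t)$-part of $\hat s$ is that of $\gamma(y)$ for the smallest such $y$. The tight piece on axis 1 bounds the norm of the $z$-part by $2\delta_m\le2(2\sigma)^\theta\lesssim\xi^2$. Therefore $|\hat s|\asymp\xi$. We conclude that
$$\hat\varepsilon\lesssim\eta\ \text{ if (1) holds},\qquad \hat\varepsilon\gtrsim\eta\ \text{ if (1) fails}. \tag{10}$$
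The call terminates, because otherwise $\hat\varepsilon\to0$.

*Step 3: balance.* A piece generated at a nonfinal iteration has $\Gamma\psi(z)=\hat\varepsilon\gtrsim\eta$. By Lemma 1(ii), its level satisfies $m=m_0$ or $m^5b_m\gtrsim\eta$. Since $m^5\lesssim b_m^{-\theta/4}$, every piece used in a subproblem of this call has
$$b_m\ge\eta^{1+\theta/2}. \tag{11}$$

At an iteration with $N(z)\le1/2$, the vector $\omega=\zeta+2e_1-z$ has $\omega_1\ge1/2$. So a stored piece is tight, and $N(z)\ge\eta^{1+\theta/2}/2$. By (9), for $i\ge2$,
$$|\omega_i|\le\eta^{0.3}+N(z)\le3N(z)^{1/4}.$$
Hence the tight pieces in the bundle are 3-balanced at every iteration.

*Step 4: the output.* Let $M$ be the largest level satisfying (11). At the final iteration $N(z)\lesssim\eta$, whereas $b_M^{1-\theta}\ge\eta^{1-\theta/2}$. Lemma 3 therefore applies. The gradients of the tight pieces span the $z$-space, and the $z$-part of $\hat s$ is zero. So $s_k=\gamma(y)$.

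The base cut and all cuts from pieces now have $g^\top s_k=|s_k|^2$. A cut from a tangent at $y'$ has this property only if $(y',1,0)\perp\gamma(y)$, that is, only if $y'=y$. Consequently
$$U_k=\pm\frac{(1,-y,0)^\top}{\sqrt{1+y^2}},\qquad x_{k+1}=p_k-\frac{s_k}2.$$
Using $|u-y|\lesssim\xi^8$ and $t=d-u^2/2$, we obtain
$$\xi_{k+1}=u-y+\frac{y^3}{1+y^2}\asymp\xi^3,\qquad \tau_{k+1}=t+\frac{y^2}{1+y^2}\asymp\xi^2,\qquad \zeta_{k+1}=z.$$

Tightness on axis 1 gives $z_1\ge-N(z)$, so $\|z\|_\infty\lesssim\eta$. As $\eta_{k+1}\asymp\eta^3$, (9) holds for $k+1$. The cut at $x_{k+1}$ comes from a tangent, since $\tau_{k+1}>\psi(z)$. A piece generated at the final iteration has $b_m\ge\eta^2$, by Lemma 1(ii) and the lower bound on $N(z)$ in Step 3. With (11), this completes the induction.

*Step 5: conclusions.* We have $F(p_0)=2$ and, for $k\ge1$,
$$F(p_k)=u^2+O(\eta_k)\asymp\xi_k^2,\qquad |p_k|\asymp|s_k|\asymp\xi_k.$$
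These estimates give (2), (3), (S)(b), the stated order of $\sigma_{k+1}$, and cubic convergence. Step 4 gives (S)(d), and (S)(e) holds exactly. By Section 2.2 and Step 2, $|y-u_k|\lesssim\sqrt{\hat\varepsilon}=o(|s_k|)$, which gives (S)(c).

Finally, number the inner iterations consecutively across calls. No piece is added between calls, so Step 3 and Lemma 4 give (6). Each center after the first has the $z$-part of the preceding trial point. Since $F\ge u^2+(\Gamma-4)\psi\ge N$, assertion (iii) follows. □

## 5 An upper bound with the same exponent

Consider any nonterminating call, for any finite convex $f$ on $\mathbb R^n$, whose limit $\bar x$ is a sharp minimizer. Constants in this section may depend on the call. Denote the data of iteration $j$ by $z^j,r_j,\varepsilon_j,\hat s_j$, and its new cut by $\ell_j$. Sharpness gives
$$|z^j-\bar x|\lesssim f(z^j)-f(\bar x)\le\varepsilon_j+|\hat s_j|\,|z^j-\bar x|.$$
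Since $\hat s_j\to0$ and $\varepsilon_j>0$, we obtain $|z^j-\bar x|\lesssim\varepsilon_j$. The exit test is not used again.

Let $\bar g=\mu(x-\bar x)\in\partial f(\bar x)$ be the proximal subgradient. Subtract $f(\bar x)+\bar g^\top(\cdot-\bar x)$ from $f$, move the center to $\bar x$, and divide by $\mu$. Trial points, active sets and multipliers do not change. After a translation we may thus assume that $x=\bar x=0$, $\mu=1$ and $f\ge f(0)=0$.

Put $\Delta_j=-r_j-\frac12|z^j|^2$. Strong convexity of the subproblems and retention of active cuts give the first and last of the relations
$$\tfrac12|z^j|^2\le\Delta_j\le\varepsilon_j,\qquad |z^j|\lesssim\varepsilon_j,\qquad \tfrac12|z^{j+1}-z^j|^2\le\Delta_j-\Delta_{j+1}. \tag{12}$$
Let $L$ bound the slopes of all cuts. Then $|z^j|\le L$, since $-z^j$ is a convex combination of them. From $r_{j+1}\ge\ell_j(z^{j+1})$ we get $\varepsilon_j\le\Delta_j-\Delta_{j+1}+2L|z^{j+1}-z^j|$. Hence
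$$\varepsilon_j^2\lesssim\Delta_j-\Delta_{j+1}, \tag{13}$$
and $\Delta_j$ decreases strictly. We regard cuts generated at different iterations as distinct.

**Lemma 9** *For $a<b$, let $W$ be the total multiplier at iteration $b$ of the cuts $\ell_a,\dots,\ell_{b-1}$. Then*
$$W\min_{a\le t<b}\varepsilon_t\lesssim\Delta_a-\Delta_b.$$

**Proof.** Put $\Pi=\Delta_a-\Delta_b$. By (12) and (13),
$$|z^t|^2\lesssim\Pi\qquad(a\le t\le b). \tag{14}$$
Let $I$ be the set of $i\in[a,b)$ for which $\ell_i$ is active at iteration $b$. Any cut active at $b$ and older than $\ell_i$ was active at $i$.

We first note that $|I|\le n+1$, as in [ZGU18]. An affine dependence among the slopes is also one among the cuts, because they agree at $z^b$. Evaluating it at $z^i$, where $i$ is the largest index involved, would give $\varepsilon_i=0$.

Let $\alpha$ be the multipliers at $b$. For $i\in I$, optimality and (14) give
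$$\sum_\ell\alpha_\ell(\ell(z^i)-r_i)=\Delta_i-\Delta_b+\tfrac12|z^b-z^i|^2\lesssim\Pi. \tag{15}$$
Cuts older than $\ell_i$ contribute zero, and $\ell_i$ contributes $\alpha_i\varepsilon_i$.

For $h\in I$ put $E_h=\min_{h\le t<b}\varepsilon_t$. If $h>i$ and $t$ attains this minimum, then $\ell_h(z^t)\ge r_t\ge r_i-\frac12|z^t|^2$. Therefore
$$r_i-\ell_h(z^i)\le L|z^t-z^i|+\tfrac12|z^t|^2\lesssim\varepsilon_i+E_h.$$
Insert this in (15), multiply by $E_i/\varepsilon_i\le1$, and use $E_i\le E_h$ to obtain
$$\alpha_iE_i\lesssim\Pi+\sum_{h\in I,\ h>i}\alpha_hE_h.$$
Backward induction over the at most $n+1$ indices gives $\alpha_iE_i\lesssim\Pi$. Summation finishes the proof. □

For an interval $J$ of iterations, let $S(J)$ be the set of cuts active throughout $J$. Its *rank* is the dimension of the span of the vectors $(\nabla\ell,1)$, $\ell\in S(J)$. Fix $\varepsilon\in(0,1/3)$ and put $\Lambda=\ln(1/\varepsilon)$.

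**Lemma 10** *If $\Delta_t\ge\varepsilon$ on $J$ and $S(J)$ has rank at least $q$, then $|J|\lesssim\Lambda^{n+1-q}$.*

**Proof.** We use downward induction on $q$. If $q=n+1$, the cuts in $S(J)$ determine $(z^t,r_t)$, so $|J|=1$.

Let $q\le n$ and $S=S(J)$. If $J'\subset J$ and $S(J')\ne S$, then $S(J')$ has larger rank than $S$. Indeed, a cut in $S(J')$ that does not raise the rank is an affine combination of cuts in $S$. It therefore equals $r_t$ at $z^t$ for all $t\in J$. It can be neither generated nor dropped during $J$, so it belongs to $S$.

Let $j_0=\min J$, and let $j_{l+1}$ be the first $j>j_l$ in $J$ with $S([j_l,j])=S$, as long as one exists. Call $[j_l,j_{l+1}]$ a *round*. Each interval $[j_l,j_{l+1})$, and the final remainder, is a singleton or has rank greater than $q$. It suffices to show that there are $O(\Lambda)$ rounds.

In a round $[a,b]$, the weight $W$ of Lemma 9 is the total multiplier outside $S$. If $S=\emptyset$, then $W=1$, so $\Delta_b\lesssim\Delta_a-\Delta_b$. Each round reduces $\Delta$ by a fixed factor, as required.

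Otherwise fix $\ell\in S$. Let $w$ minimize $\ell+\frac12|\cdot|^2$ on the affine set where all cuts in $S$ agree, and put $\rho_t=|z^t-w|$. On $J$, the quantity $\Delta_t+\rho_t^2/2$ is constant, so $\rho_t$ increases strictly. The vector $z^b-w$ is the projection of
$$\nabla\ell+z^b=\sum_{\ell'}\alpha_{\ell'}(\nabla\ell-\nabla\ell')$$
onto the direction space of that affine set. Terms from $S$ project to zero, so $\rho_b\le2LW$.

Since $\Delta_a-\Delta_b\le\rho_b(\rho_b-\rho_a)$, Lemma 9 and (12) give some $t\in[a,b)$ with
$$\rho_b-\rho_a\gtrsim\varepsilon_t\gtrsim\varepsilon+|z^t|\ge\varepsilon+\big|\rho_t-|w|\big|.$$
The increasing numbers $v_t=\rho_t-|w|$ lie in $[-L,L]$. The last display shows that $\int_{v_a}^{v_b}dv/(\varepsilon+|v|)\gtrsim1$ in every round. The integral over $[-L,L]$ is $O(\Lambda)$, which bounds the number of rounds. □

**Theorem 11** *Suppose a call with center $x$ does not terminate and its limit $\bar x\in\mathbb R^n$ is a sharp minimizer. Then, for some $C,c>0$,*
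$$|z^j-\bar x|\le C\exp(-cj^{1/(n+1)}).$$
*If $\mu(x-\bar x)\in\operatorname{int}\partial f(\bar x)$, then*
$$|z^j-\bar x|\le C\exp(-cj^{1/n}).$$
*In the second estimate, $1/n$ cannot be replaced by a larger exponent.*

**Proof.** Lemma 10 with $q=0$ shows that $O(\Lambda^{n+1})$ iterations have $\Delta_j\ge\varepsilon$. With (12), this gives the first estimate.

Under the interiority assumption, the normalized function satisfies $f(z)\gtrsim|z|$. Divide the iterations with $\Delta_j\ge\varepsilon$ into rounds $[a,b]$, now ending each at the first $b>a$ for which $S([a,b])$ has rank at most 1. By Lemma 10 with $q=2$, each round and the final remainder have length $O(\Lambda^{n-1})$. It remains to show that $\Delta_b\lesssim\Pi:=\Delta_a-\Delta_b$ in every round.

Let $t$ minimize $\varepsilon_t$ on $[a,b)$. If the rank is zero, then $W=1$ and Lemma 9 suffices. If it is one, the cuts in $S([a,b])$ have a common slope $g$, and $|g|\le|z^b|+2LW$. Lemma 9, (13) and (14) give $|g|\varepsilon_t\lesssim\Pi$. Choose one of these cuts.

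- If it was taken at $y\ne0$, then $g^\top y\ge f(y)\gtrsim|y|$. So $|g|\gtrsim1$ and $\Delta_b\le\varepsilon_t\lesssim\Pi$.
- If it was taken at $0$, then $\Delta_b\le-r_t=-g^\top z^t\lesssim|g|\varepsilon_t\lesssim\Pi$.

Thus there are $O(\Lambda)$ rounds, which proves the second estimate. Optimality of its exponent follows from Theorem 6. □

## 6 Misidentifying the $\mathcal U$-space

The conclusion of [MS05] proposes finding classes of structured functions for which (S)(c)–(e) hold. Our last example shows that smoothness and exact second derivatives do not suffice.

**Theorem 12** *Let $\{\sigma_k\}\subset(0,1/2]$ be any sequence. Take $\mu_k=1$ and $H_k=U_k^\top\nabla^2f(p_k)U_k$, and start each call with only the cut at its center. There are a $C^\infty$ strongly convex $f:\mathbb R^3\to\mathbb R$ with minimizer $0$, and initial data $p_0\ne0$ and $U_0$, such that every $U_k$ has two columns and*
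$$|p_k|=\rho^k|p_0|,\qquad |s_k|=\rho^k|s_0|,\qquad \rho=\frac{2\sqrt{57}-15}{57}>0.$$
*If $\sigma_{k+1}\le\min\{1/(k+2),\rho^{2k}\}$, then (3) and (S)(a)–(c) hold.*

**Proof.** We perturb a quadratic. Let $\lambda_{1,2}=(9\mp\sqrt{57})/2$, $H=\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2)$ and $f_0(y)=\frac12y^\top Hy$. Then $H^2=9H-6I$. Since $\lambda_1<27/37<\lambda_2$, there is a vector $g$ with $|g|^2=37$ and $g^\top Hg=27$. The quadratic relation gives
$$g^\top H^ig=51,\ 37,\ 27,\ 21,\ 27\qquad(i=-1,0,1,2,3). \tag{16}$$

*A call on the quadratic.* Put $p=H^{-1}g$ and
$$y_0=x=p+g,\qquad y_1=p-Hg,\qquad y_2=p-\tfrac32(g-Hg).$$
The gradients at these three points are $g_0=(I+H)g$, $g_1=(7I-9H)g$ and $g_2=(12H-8I)g$. They satisfy
$$y_1=x-g_0,\qquad y_2=x-\frac{3g_0+g_1}4,\qquad p=x-\frac{3g_0+3g_1+2g_2}8. \tag{17}$$

The cut at $y$ underestimates $f_0(y')$ by $\frac12(y-y')^\top H(y-y')$. By (16), the cut at $y_0$ has error $48$ at $y_1$. The cuts at $y_0$ and $y_1$ both have error $36$ at $y_2$. All three cuts have error $27/2$ at $p$. Thus (17) shows that the first three trial points are $y_1,y_2,p$, with every stored cut active.

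At the first, $|\hat s|^2\le|(g_0+g_1)/2|^2=64$. At the other two, $|\hat s|^2\le|(4g_1+3g_2)/7|^2=|4g/7|^2<13$. Test (1) fails strictly all three times, for every $\sigma\le1/2$.

*A self-similar sequence of calls.* Let $g^{(i)}$ be the component of $g$ in the eigenspace of $\lambda_i$, and put $A_i=(1+\lambda_i)|g^{(i)}|^2$. By (16), $A_1+A_2=64$ and $\lambda_1A_1+\lambda_2A_2=48$. So $A_2=(48-64\lambda_1)/\sqrt{57}\in(0,A_1)$.

Let $R$ rotate the first two coordinates through $\arccos(A_2/A_1)$ and reverse the third. Then $R$ commutes with $H$, and $v=(I+H)Rg$ is orthogonal to $g$. The minimizer of $f_0$ on $p+v^\perp$ is
$$\frac{v^\top p}{v^\top H^{-1}v}H^{-1}v=\frac{A_2(1/\lambda_1-1/\lambda_2)}{152}Rx=\rho Rx. \tag{18}$$
Hence, if a call returns $p$, $g$ and a basis of $v^\perp$, the next center is $\rho Rx$.

*Forcing this output.* Let $w$ be a small nonzero multiple of $H^{-1}v$. Make three local changes to $f_0$.

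1. Near $y_1$, add the constant that makes the cuts at $y_0$ and $y_1$ agree at $p+w$. The second trial point moves to some $y_2'$ close to $y_2$, and both cuts remain active there.
2. Near $y_2$, add the affine function that makes the cut at $y_2'$ have slope $g_2-4w$ and agree with the other two at $p+w$.
3. Near $p$, add $-(Hw)^\top(\cdot-p)$.

All three added functions tend to zero with $w$. By (17), the third trial point is now $p+w$. For small $w$, test (1) still fails at the first three trial points.

The gradient at $p+w$ is $g$. So the fourth trial point is $x-g=p$, where only the latest cut is active. There $\hat\varepsilon=\frac12w^\top Hw$, and the new gradient is $g-Hw$. Since $Hw\perp g$, we have $\hat s=g$, and both slopes have inner product $|g|^2$ with $\hat s$. For small $w$, (1) holds and the call returns $p$, $g$ and a basis of $v^\perp$.

*Assembling the function.* For every $k\ge1$, make these changes on the configuration multiplied by $(\rho R)^k$. The components of $y_0,y_1,y_2,p$ in the first eigenspace are four distinct multiples, lying in $[0.4,2]$, of one nonzero vector. Since $\rho<1/5$, the points of all the configurations $k\ge0$ are distinct and accumulate only at $0$.

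We can therefore use smooth cutoffs on disjoint balls, each avoiding $0$ and all the other points. Choose the $k$th vector $w$ small enough for $\sigma_k$ and for the $k$th perturbation to have $C^{k+2}$ norm at most $2^{-k}/100$. The resulting $f$ is $C^\infty$ and strongly convex, and $\nabla f(0)=0$.

Start from $p_0=p$, with $U_0$ a basis of $v^\perp$. The Hessian at each point $(\rho R)^kp$ is $H$. Thus (18) gives $p_k=(\rho R)^kp$ and $s_k=(\rho R)^kg$. Test (2) holds because $f(p_k)=\frac{51}2\rho^{2k}$ and $|s_k|^2=37\rho^{2k}$.

Under the final condition on $\sigma_k$, properties (3), (S)(a) and (S)(b) are immediate. The vector $s_k$ is the gradient at a point within $O(\sqrt{\hat\varepsilon})=o(|s_k|)$ of the proximal point, which gives (S)(c). □

## Concluding remarks

For nonterminating calls at a sharp minimizer with an interior proximal subgradient, the worst-case cost of the bundle subroutine is $(\ln\frac1\varepsilon)^{\dim\mathcal V}$, up to a power of $\ln\ln\frac1\varepsilon$. The hypotheses of [MS05, Theorem 15] do not imply even a linear rate in evaluations, already when $\dim\mathcal V=3$.

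The functions in Section 4 have infinitely many pieces, so they give no lower bound for a fixed finite max-function. Theorem 8 uses tolerances smaller than the largest ones allowed by (3), and we prove no matching upper bound when $\mathcal U\ne\{0\}$. Theorem 12 relies on an exact tie and on the exact rank computation specified in [MS05], so it does not exclude superlinear convergence for generic data or with a rank tolerance. We also leave open whether the exponent $n+1$ in Theorem 11 is needed for boundary subgradients.

## References

[AZ99] N. Amenta and G.M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.*, 223:57–90, 1999.

[CD22] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[DG23] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.*, 33:424–454, 2023.

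[DHR20] J.A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.*, 49:138–169, 2020.

[DJ22] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[GU26] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

[Kiw00] K.C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.*, 104:589–603, 2000.

[KM72] V. Klee and G.J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[LiZ26] F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806, 2026.

[LM82] C. Lemaréchal and R. Mifflin. Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions. *Math. Program.*, 24:241–256, 1982.

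[LW19] A.S. Lewis and C.J.S. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

[LZ26] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[Mif91] R. Mifflin. On superlinear convergence in univariate nonsmooth minimization. *Math. Program.*, 49:273–279, 1991.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Program.*, 104:583–608, 2005.

[Pol69] B.T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 9(3):14–29, 1969.

[Top70] D.M. Topkis. Cutting-plane methods without nested constraint sets. *Oper. Res.*, 18:404–413, 1970.

[ZGU18] S. Zhou, S. Gupta, and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531, 2018.

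[ZSV10] X. Zhang, A. Saha, and S.V.N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *Advances in Neural Information Processing Systems 23*, 2010.
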